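# Frame-by-Frame Perception Is Lossless for Plant-Independent Safety Guarantees in Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision-based stochastic Model Predictive Control (MPC) converts each image into a linear measurement and tightens the constraints by a rule that is the same for all plants. We ask whether controllers that process the whole video can justify a better rule. The sensor may be any dominated family of image distributions, with images conditionally independent given the scenes. The rule may be any risk bound that ignores the time gaps between errors and makes large errors unlikely. Suppose that, for every linear plant and linear design, some controller meets the rule. We prove that a single randomized frame-by-frame perception map then meets exactly the same rule on all plants.

For the sub-Gaussian half-space rule, the map can be taken deterministic, unbiased and sub-Gaussian with the same matrix variance proxy. The measurement assumption of Ao et al. is therefore necessary for their guarantee to hold on all plants. We also characterize the corresponding estimation problem exactly, and find a strictly weaker condition. The converses use stable plants of unbounded order and disturbance level. They do not assert optimality on a fixed plant.

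## 1 Introduction

Safety guarantees for camera-based control are usually obtained in two stages. A perception map turns each image into a measurement of the state. A description of the measurement error is then propagated through a linear closed loop to obtain probabilistic reachable sets (PRS).

Much is known about the second stage. The error has been treated as bounded [7, 8], as Gaussian [16], or through its covariance [11]. Ao et al. [1] introduced *matrix variance proxies*, which propagate like covariances and cover state-dependent sub-Gaussian errors. Related bounds have since been developed for data-driven control [20] and multiplicative uncertainty [15]. These results are sufficient conditions that take the noise description as given.

The first stage is harder to justify. Remark 1 of [1] requires a perception error with zero mean in every state. Knowing the bias as a function of the state does not remove it, because the state is unknown. One might hope to avoid the requirement by using several frames, or by designing perception and control together. Nonlinear processing can improve filtering on particular plants [3], and the classical separation principle fails for bilinear sensors [19]. Information-theoretic limits for nonlinear sensors [14] concern stabilization. To our knowledge, no converse is available for constraint tightening.

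In this work, we determine which plant-independent guarantees a given sensor can support under arbitrary controllers. Our contributions are:

(i) A separation theorem: if a rule that ignores time gaps and makes large errors unlikely can be met on all linear plants, then one frame-by-frame map meets it without loss (Theorem 1).

(ii) An exact converse to the half-space guarantee of [1], and a sharp converse that needs the Gaussian-type margin at only one confidence level (Theorems 2 and 3).

(iii) An exact characterization of the sensors that support the same half-space bounds for estimation (Theorem 4). One nearly linear sensor supports them with a factor arbitrarily close to one, yet supports the closed-loop bounds on all plants with no finite factor (Section 5).

The question is in the spirit of Blackwell's comparison of experiments [4]. The proof of (i) uses the Ramsey extraction of Brunel and Sucheston [5] and the Ryll-Nardzewski theorem [13], and is related to Aldous' subsequence principle [2]. Reductions to coordinatewise rules are known for average losses in compound decision problems [9] and exchangeable teams [18]. Here the criteria are nonconvex, and the scenes react to earlier outputs. The link between root-$n$ estimation and unbiased influence functions is classical [21, 22]. The duality in (iii) follows Juditsky and Nemirovski [12] and Polyanskiy and Wu [17], who proved that additive estimators are optimal up to constant factors in related static models.

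*Notation:* We write $\|x\|_R^2=x^\top Rx$. The identity matrix is $\mathrm{Id}$, the support function of a set $\mathcal B$ is $h_{\mathcal B}$, and $\Phi$ is the standard normal distribution function. As in [1], $X\sim\mathcal{SG}(0,R)$ means $\mathbb E e^{\lambda^\top X}\le e^{\|\lambda\|_R^2/2}$ for all $\lambda$. This implies $\mathbb EX=0$. All maps are Borel, and uniform variables take values in $[0,1]$.

## 2 Problem statement

A *plant* is a linear system
$$x_t=Ax_{t-1}+Bu_{t-1}+G_tw_t,\qquad s_t=Cx_t\in\mathbb R^d,\qquad t\ge1,\tag{1}$$
with $x_0=0$ and $u_0=0$. The term $G_1w_1$ represents the initial uncertainty. The dimension $d$ is fixed, and all other dimensions are arbitrary.

The *scene* at time $t$ is $\theta_t=(s_t,n_t)$, where the nuisance $n_t$ describes effects such as lighting. Given the scene and the past, the sensor returns an image $I_t\sim P_{\theta_t}$. We write $\mathbb E_\theta$ for expectation under $P_\theta$, and $s$ for the first component of $\theta$.

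**Assumption 1.** The nuisance and image spaces are standard Borel, $\theta\mapsto P_\theta$ is a probability kernel, and one $\sigma$-finite measure dominates all $P_\theta$.

This assumption holds throughout. It covers every digital camera, as well as the model $I=o(s)+\eta$ of [1, Remark 1] whenever $\eta$ has a density.

A *controller* is any causal law $u_t=\pi_t(I_{1:t},\omega)$ with a private random seed $\omega$. An *environment* chooses $(w_t,n_t)$ from past images, past inputs, its own earlier draws and a fresh uniform variable $U_t$. We require $w_t\sim\mathcal{SG}(0,\mathrm{Id})$ for every past.

A *linear design* is a law $u_t=\sum_{j\le t}K_{tj}y_j$ for the idealized measurement $y_t=s_t+\epsilon_t$. An observer with linear feedback is an example. In the idealized closed loop, $\xi_t=(x_t,u_t)$ satisfies
$$\xi_t=\sum_{j\le t}\big(M_{tj}\epsilon_j+F_{tj}w_j\big)\tag{2}$$
for deterministic matrices $M_{tj},F_{tj}$. Constraint tightenings are computed from these matrices.

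**Definition 1 (Tightening rule).** A tightening rule assigns a number $\beta(a;V;O)\in[0,1]$ to each finite sequence $a=(a_1,\dots,a_k)$ of $q\times d$ matrices, each $q\times q$ matrix $V\succeq0$ and each open set $O\subseteq\mathbb R^q$, for all $q$. It must satisfy:

a. Inserting zero matrices into $a$ does not change $\beta$.

b. For each single row vector $a_1$, $\beta(a_1;0;(\rho,\infty))\to0$ as $\rho\to\infty$.

The value $\beta=1$ means that nothing is promised. Condition a holds for the usual robust, Chebyshev, Gaussian and sub-Gaussian bounds. It excludes rules based on a colored error spectrum.

**Definition 2 (Attainability).** A controller *meets* $\beta$ for a plant and design up to time $T$ if its actual state and input satisfy
$$\Pr\{H\xi_t\in O\}\le\beta\Big((HM_{tj})_{j\le t};\ \sum_{j\le t}HF_{tj}F_{tj}^\top H^\top;\ O\Big)\tag{3}$$
for all $t\le T$, matrices $H$, open sets $O$ and environments. The rule is *attainable* if such a controller exists for every plant, design and $T$.

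The controller may depend on the plant, design, horizon and sensor, and it may have arbitrary memory.

Our main example is the sub-Gaussian rule. Fix $R\succ0$ and a compact convex bias set $\mathcal B\ni0$. For $q=1$, put
$$\sigma^2=V+\sum_ja_jRa_j^\top,\qquad b=\sum_jh_{\mathcal B}(a_j^\top),\tag{4}$$
and define
$$\beta_{R,\mathcal B}\big(a;V;(b+\rho,\infty)\big)=e^{-\rho^2/(2\sigma^2)},\qquad\rho>0.$$
This value is $0$ if $\sigma=0$, and the rule equals $1$ on all other sets. The unbiased rule $\beta_R:=\beta_{R,\{0\}}$ is the half-space bound of [1, Lemma 2].

## 3 Method

We first introduce the plants used in all converses. We then state the separation theorem, derive the conditions that Gaussian-type rules impose on a sensor, and compare control with estimation.

### 3.1 Test plants

The test plant $\mathsf T(N,L)$ has disturbance $(w_t',w_t'')\in\mathbb R^d\times\mathbb R^N$ and input $u_t\in\mathbb R^d$. Its state consists of the sensed output $s_t=Lw_t'$ and two delay lines, which store
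$$w''_t,\dots,w''_{t-N+1}\qquad\text{and}\qquad u_{t-1}-s_{t-1},\dots,u_{t-N}-s_{t-N}.$$
This plant is time-invariant, and its state matrix is nilpotent. We pair it with the design $u_t=y_t$, under which $u_t-s_t=\epsilon_t$. Every linear combination of $u_t-s_t$ and $w_t''$, $t\le N$, has the form $H\xi_N$.

A *free environment* chooses $(w_t,\theta_t)$ with no plant attached. It sees past images, past outputs $y_j$ of whatever processes them, and its own draws. Its only restriction is that $w_t\sim\mathcal{SG}(0,\mathrm{Id})$ for every past.

**Lemma 1 (Imitation).** *Let $\ell>0$, $\gamma\in(0,1)$ and $L=\ell/\gamma$. Run a controller for $\mathsf T(N,L)$ against a free environment with disturbances of dimension at most $N$, using $u_t$ as the output. Some environment of $\mathsf T(N,L)$ reproduces this run up to time $N$, with $w_t''$ as the free disturbance, unless some $\|s_t\|>\ell$ or one of $N$ coins shows heads. The coins have heads probability $\gamma$ and are independent of the free run.*

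*Proof.* Choose $w_t''$ and $n_t$ as the free environment prescribes, padding with zeros. Let $s$ be the requested value of $s_t$. If $\|s\|>\ell$, put $w'_t=0$. Otherwise put $w_t'=s/L$ on tails and $w_t'=-(1-\gamma)s/(\gamma L)$ on heads.

Given the request and $w_t''$, the vector $w_t'$ is centered and has norm at most one. Hoeffding's lemma and conditioning give $(w_t',w_t'')\sim\mathcal{SG}(0,\mathrm{Id})$. ∎

### 3.2 Separation of perception and control

A *frame-by-frame map* produces
$$y_t=r(I_t,\omega_0,\omega_t),$$
where $\omega_0,\omega_1,\dots$ are independent uniform variables. The seed $\omega_0$ is drawn once. The map uses no earlier image and no information about the plant.

**Theorem 1 (Separation).** *For every tightening rule $\beta$, the following are equivalent.*

*a. The rule is attainable.*

*b. For all $N$ and $L$, some controller meets $\beta$ on $\mathsf T(N,L)$ up to time $N$.*

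*c. There is a frame-by-frame map such that, in every free environment,*
$$\Pr\Big\{\sum_{j\le k}\big(a_j(y_j-s_j)+b_jw_j\big)\in O\Big\}\le\beta\Big(a;\ \sum_{j\le k}b_jb_j^\top;\ O\Big)\tag{5}$$
*for all $k$, all matrices $a_j,b_j$ and all open sets $O$.*

*If these hold, every linear design fed with this map meets $\beta$ on every plant at all times.*

The proof is given in Appendix A.2. Probabilities include the seed $\omega_0$. No convexity of $\beta$ or $O$ is required, so the theorem covers ellipsoids, polytopes and nonconvex obstacles alike.

### 3.3 Necessity of unbiased sub-Gaussian perception

For the sub-Gaussian rule, randomization can be removed and the converse is quantitative.

**Theorem 2 (Exact converse).** *The rule $\beta_{R,\mathcal B}$ is attainable if and only if a deterministic map $r$ satisfies*
$$\ln\mathbb E_\theta e^{\lambda^\top(r(I)-s)}\le h_{\mathcal B}(\lambda)+\tfrac12\|\lambda\|_R^2\qquad\text{for all }\theta,\lambda.\tag{6}$$
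*In particular, $\beta_R$ is attainable if and only if some $r$ has $r(I)-s\sim\mathcal{SG}(0,R)$ in every scene.*

*Moreover, suppose that a controller meets $\beta_{R,\mathcal B}$ on the single plant $\mathsf T(N,2N\ell)$ up to time $N$. Then, for each $\Lambda>0$, some $r$ satisfies (6) for $\|s\|\le\ell$ and $\|\lambda\|_R\le\Lambda$, up to the additive error*
$$N^{-1}\ln\big(2+2\Lambda\sqrt{2\pi N}\big).$$

The proof is given in Appendix A.3. Taking $R=\sigma_\epsilon^2\,\mathrm{Id}$ and $\mathcal B=\{0\}$ recovers the measurement condition in [1, Assumption 1], with the same constant. Condition (6) is jointly convex in $(r,R)$. Thus the proxies that arbitrary controllers can justify on all plants are described by a convex problem on single images.

Applications often need a tight margin at only one confidence level. This already forces exact unbiasedness.

**Theorem 3 (One confidence level).** *Let $R\succ0$, $\tau>0$ and $\delta\in(0,\frac12)$. Suppose that an attainable tightening rule satisfies*
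$$\beta\big(a;0;(\tau\sigma,\infty)\big)\le\delta$$
*for every nonzero sequence of row vectors, with $\sigma$ as in (4). Then a deterministic map $r$ satisfies*
$$\mathbb E_\theta r(I)=s,\qquad \operatorname{Cov}_\theta r(I)\preceq\Big(\frac{\tau}{\Phi^{-1}(1-\delta)}\Big)^2R\qquad\text{for all }\theta.\tag{7}$$

The proof is given in Appendix A.4. The constant is sharp. A linear Gaussian sensor with the covariance on the right of (7) attains such a rule, and the Cramér–Rao bound excludes any smaller constant.

### 3.4 Estimation requires less

Let $\Pi_t$ be the Kalman error covariance of the idealized plant with unit disturbance covariance and measurement covariance $R\succ0$. Call the sensor *$R$-estimable* if the following holds. For every plant with zero input, and every $t$, $h$ and $\delta\in(0,1)$, some estimator $\hat\zeta(I_{1:t},\omega)$ satisfies
$$\Pr\Big\{\pm(\hat\zeta-h^\top x_t)>\|h\|_{\Pi_t}\sqrt{2\ln(1/\delta)}\Big\}\le\delta\tag{8}$$
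for each sign and every environment. The estimator may depend on $h$ and $\delta$.

**Theorem 4 (Estimation).** *The sensor is $R$-estimable if and only if, for every $\lambda\in\mathbb R^d$, there is a scalar function $f_\lambda$ such that*
$$\mathbb E_\theta e^{\pm(f_\lambda(I)-\lambda^\top s)}\le e^{\|\lambda\|_R^2/2}\qquad\text{for all }\theta\text{ and both signs}.\tag{9}$$

*Proof of sufficiency.* Write the Kalman estimate of $h^\top x_t$ as $\sum_j\lambda_j^\top y_j$. Its error is $\sum_j(\lambda_j^\top\epsilon_j+b_j^\top w_j)$, with
$$\sum_j\big(\|\lambda_j\|_R^2+\|b_j\|^2\big)=\|h\|_{\Pi_t}^2=:\sigma^2.$$
The case $\sigma=0$ is trivial. Otherwise set
$$\kappa=\frac{\sqrt{2\ln(1/\delta)}}{\sigma},\qquad\hat\zeta=\frac1\kappa\sum_jf_{\kappa\lambda_j}(I_j).$$
Successive conditioning gives $\mathbb Ee^{\pm\kappa(\hat\zeta-h^\top x_t)}\le e^{\kappa^2\sigma^2/2}$, and Markov's inequality gives (8). ∎

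Necessity is proved in Appendix A.5. Comparing (6) and (9) identifies exactly what control adds: the functions $f_\lambda$ must be selectable linearly, as $f_\lambda=\lambda^\top r$. An estimator can process the images differently for each constraint, whereas a controller must apply one input for all of them.

## 4 Stochastic MPC with frame-by-frame perception

Theorem 1 applies directly to the indirect-feedback scheme of [1, 11, 16]. Let $\beta$ be attainable, and let $y_t$ be produced by the map in Theorem 1c. For an initial state $x_1=z_1+G_1w_1$, use
$$z_{t+1}=Az_t+Bv_t,\qquad u_t=v_t+\sum_{j\le t}K_{tj}(y_j-Cz_j).\tag{10}$$
Choose closed sets $\mathcal E_t$ for which the right side of (3), with $H=\mathrm{Id}$ and $O=\mathcal E_t^c$, is at most $\delta$.

At time $t$, the MPC selects a nominal plan of length $p$ subject to
$$\begin{aligned}&z_{0|t}=z_t,\qquad z_{i+1|t}=Az_{i|t}+Bv_{i|t},\qquad z_{p|t}\in\mathcal Z_f,\\&(z_{i|t},v_{i|t})\in(\mathcal X\times\mathcal U)\ominus\mathcal E_{t+i},\qquad0\le i<p,\end{aligned}\tag{11}$$
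and applies $v_t=v_{0|t}$. The cost used to select the plan may depend on all measurements so far.

**Corollary 1 (Closed-loop properties).** *Suppose that a gain $K_f$ satisfies $(A+BK_f)\mathcal Z_f\subseteq\mathcal Z_f$ and $(z,K_fz)\in(\mathcal X\times\mathcal U)\ominus\mathcal E_t$ for all $z\in\mathcal Z_f$ and all $t$. If (11) is initially feasible, then it stays feasible, and*
$$\Pr\{x_t\in\mathcal X,\ u_t\in\mathcal U\}\ge1-\delta\qquad\text{for all }t.$$

*Proof.* The shifted previous plan, completed with $K_f$, is feasible. Under (10), the deviation $(x_t-z_t,u_t-v_t)$ equals the right side of (2) with $\epsilon_j=y_j-s_j$, whatever the nominal inputs are. The closed loop generates its scenes as a free environment. Hence (5) places the deviation in $\mathcal E_t$ with probability at least $1-\delta$. ∎

## 5 Analytical examples

Both examples use the scalar sensor $I=o(s)+\eta$ with $\eta\sim\mathcal N(0,1)$. We use completeness of the Gaussian location family: the values of $\mathbb E\,r(y+\eta)$ on an interval of $y$ determine $r$ almost everywhere.

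### 5.1 A known bias that no controller can remove

Let $o(s)=s$ on some open interval, but not everywhere. By completeness, an unbiased map must be $r(I)=I$. This map is biased wherever $o(s)\ne s$, so no unbiased map exists.

By Theorem 3, no attainable rule has a margin proportional to $\sigma$, for any $R$ or any $\delta<\frac12$. This is so even when $o$ is known, smooth and arbitrarily close to the identity. If $|o(s)-s|\le b$, then $r(I)=I$ attains $\beta_{1,[-b,b]}$. No enlargement of the variance proxy can replace the bias term.

### 5.2 A sensor that separates estimation from control

For $\varepsilon\in(0,1)$, define
$$\phi(I)=\varepsilon|I|^{-1/3}\mathbf 1\{0<|I|\le1\},\qquad g(y)=y+\mathbb E\phi(y+\eta).$$
Since $\|\phi\|_1=3\varepsilon$ and $\|\phi\|_2^2=6\varepsilon^2$, we have $|g'-1|\le\varepsilon$ and $\mathbb E\phi(y+\eta)^2\le4\varepsilon^2$. Thus $o=g^{-1}$ is real analytic and, for small $\varepsilon$, nearly linear.

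**Corollary 2.** *This sensor is $(1+2\varepsilon)^2$-estimable, but $\beta_R$ is not attainable for any finite $R$.*

*Proof.* By completeness, the only unbiased map is $r(I)=I+\phi(I)$. Its third absolute moment is infinite, so Theorem 2 excludes every $\beta_R$.

Catoni's function [6],
$$\psi(u)=\operatorname{sign}(u)\ln(1+|u|+u^2/2),$$
satisfies $e^{\pm\psi(u)}\le1\pm u+u^2/2$. Hence $\mathbb Ee^{\pm(\psi(X)-\mathbb EX)}\le e^{\mathbb EX^2/2}$.

Put $\alpha=2\varepsilon/(1+2\varepsilon)$, $X=\lambda\phi(I)/\alpha$ and $f_\lambda(I)=\lambda I+\alpha\psi(X)$. Then $f_\lambda-\lambda s=\lambda\eta+\alpha(\psi(X)-\mathbb EX)$. Hölder's inequality gives
$$\ln\mathbb Ee^{\pm(f_\lambda-\lambda s)}\le\frac{\lambda^2}{2}\Big(\frac1{1-\alpha}+\frac{4\varepsilon^2}{\alpha}\Big)=\frac{\lambda^2}2(1+2\varepsilon)^2.$$
Theorem 4 completes the proof. ∎

## 6 Conclusion

For the tightening rules of Definition 1, controllers with access to the whole video justify exactly the same guarantees over all linear plants as frame-by-frame perception followed by linear feedback. For the sub-Gaussian half-space rule, unbiased sub-Gaussian perception is necessary and sufficient, with no change in the matrix variance proxy. Estimation obeys a strictly weaker condition. We have not determined the benefit of memory for plants of bounded order, treated colored error spectra, or given an algorithm for the map in Theorem 1.

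## A Appendix

### A.1 Preliminaries

After a Borel embedding, we may take the image space to be $[0,1]$. By the Halmos–Savage lemma [10], there is a probability measure $\mu$ on scenes such that $\nu=\int P_\theta\,\mu(d\theta)$ dominates every $P_\theta$. Fix jointly measurable densities $p_\theta=dP_\theta/d\nu$.

We equip scenes with the separable pseudometric
$$\operatorname{dist}(\theta,\theta')=\|s-s'\|+\|p_\theta-p_{\theta'}\|_{L^1(\nu)}.$$
Convergence in this pseudometric implies almost everywhere convergence of the densities along a subsequence. By Fatou's lemma, the exponential and second moment bounds below extend from a dense set of pairs $(\theta,\lambda)$ to its closure.

**Lemma 2.** *Let $\theta_1,\theta_2,\dots$ be scenes, possibly repeated, and let $\varphi_i:\mathbb R^q\to[0,\infty)$ be convex. Assume that, for each $i$, some finite sum of the $\varphi_j$ with $\theta_j=\theta_i$ grows at least quadratically.*

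*Suppose that, for every $m$, probability vector $\alpha\in\mathbb R^m$ and $\varepsilon>0$, there is a map $f$ with*
$$\sum_{i\le m}\alpha_i\,\mathbb E_{\theta_i}\varphi_i(f(I))\le1+\varepsilon$$
*and with all $m$ expectations finite. Then one map $f$ has $\mathbb E_{\theta_i}\varphi_i(f(I))\le1$ for all $i$. If the maps in the hypothesis can be chosen unbiased at $\theta_1,\dots,\theta_m$, then $f$ can be chosen unbiased at every $\theta_i$.*

*Proof.* Consider the vectors in $\mathbb R^m$ that dominate $(\mathbb E_{\theta_i}\varphi_i(f))_{i\le m}$ for some $f$, unbiased if required. They form a convex set. If this set missed $(-\infty,1+1/m)^m$, a separating hyperplane would give an $\alpha$ contradicting the hypothesis. So there are maps $f_m$ with $\mathbb E_{\theta_i}\varphi_i(f_m)\le1+1/m$ for $i\le m$.

For each $i$, these maps are eventually bounded in $L^2(P_{\theta_1}+\dots+P_{\theta_i})$. A diagonal subsequence converges weakly in all these spaces. The limits are consistent and define one map $f$. Each functional $\mathbb E_{\theta_i}\varphi_i(\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Means are weakly continuous. Both claims follow. ∎

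### A.2 Proof of Theorem 1

Clearly a implies b. Under c, a plant in closed loop with a linear design generates a free environment. Equations (2) and (5) then give (3), which proves a and the final assertion. It remains to show that b implies c.

**Step 1: Controllers for free environments.** Choose $\ell_N\ge N$ with $\mu\{\|s\|>\ell_N\}\le N^{-2}$. Let $\pi^N$ meet $\beta$ on $\mathsf T(N,N^2\ell_N)$, and denote its outputs by $y_t$. Lemma 1 with $\gamma=N^{-2}$ gives
$$\begin{aligned}&\Pr\Big\{\sum_{t\le N}\big(a_t(y_t-s_t)+b_tw_t\big)\in O\Big\}\\&\qquad\le\beta\Big(a;\sum_tb_tb_t^\top;O\Big)+\frac1N+\Pr\Big\{\max_{t\le N}\|s_t\|>\ell_N\Big\}\end{aligned}\tag{12}$$
in every free environment with disturbances of dimension at most $N$.

**Step 2: Extraction of the map.** Run $\pi^N$ on independent scenes drawn from $\mu$, so that the images are independent with law $\nu$. Put $X_t^N=(I_t,y_t)$. For each row vector $a_1$, inequality (12) and Definition 1a give
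$$\Pr\{a_1(y_t-s_t)>\rho\}\le\beta(a_1;0;(\rho,\infty))+2/N.$$
By Definition 1b, the family $\{X_t^N:t\le N,\ N\ge1\}$ is tight. For each $k$, the laws of all $k$-tuples $(X^N_{t_1},\dots,X^N_{t_k})$ are therefore totally bounded in the Prokhorov metric.

Fix $m$. For each $k\le m$, partition these laws into finitely many classes of diameter at most $1/m$, and color each increasing $k$-tuple of times by its class. The number of colors does not depend on $N$. Apply the finite Ramsey theorem successively for $k=1,\dots,m$. This gives $N_m\ge m$ and times
$$t_1^m<\dots<t_m^m\le N_m$$
such that, for every $k\le m$, all increasing $k$-subtuples have the same color.

Along a subsequence of $m$, the finite-dimensional laws of $(X^{N_m}_{t^m_j})_j$ converge to those of an infinite sequence $X_j=(I_j,y_j)$. All increasing subsequences of $(X_j)$ have the same law. The Ryll-Nardzewski theorem [13, Theorem 1.1] states that such a sequence in a standard Borel space is conditionally i.i.d. given a random probability measure $\Xi$, with conditional law $\Xi$.

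The $I_j$ are i.i.d. with law $\nu$. By the law of large numbers, the first marginal of $\Xi$ is $\nu$ almost surely. Generate $\Xi$ from $\omega_0$, and sample its conditional law of $y$ given $I_j$ using $\omega_j$. This represents the limit sequence as
$$y_j=r(I_j,\omega_0,\omega_j),$$
with the images independent of all the $\omega_j$. We show that this map satisfies (5).

**Step 3: A formula for adaptive environments.** Fix $k$, $a_j$, $b_j$, $O$ and a free environment. A *move* is a map $U\mapsto(w,\theta)$ with $w(U)\sim\mathcal{SG}(0,\mathrm{Id})$. Moves form a separable pseudometric space under convergence in probability. The environment is a collection $\mathsf e$ of measurable maps that select the $j$th move from the history
$$\mathsf h_j=(U_i,I_i,y_i)_{i<j}.$$

Since outputs are causal, successive changes of measure express the left side of (5) as
$$J(\mathsf e;X)=\mathbb E\Big[\mathbf 1_O\Big(\sum_{j\le k}\big(a_j(y_j-s_j)+b_jw_j\big)\Big)\prod_{j\le k}p_{\theta_j}(I_j)\Big].\tag{13}$$
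Here $X=(X_j)_{j\le k}$ has the limit law from Step 2, and the $U_j$ are independent of $X$. In particular, the law of the histories in (13) does not depend on $\mathsf e$.

We can also run $\mathsf e$ against $\pi^{N_m}$ at the times $t_1^m,\dots,t_k^m$. At every other time, draw an independent scene from $\mu$, set $w_t=0$, ignore the output and use zero weights. The violation probability is then $J(\mathsf e;X^{(m)})$, where $X^{(m)}=(X^{N_m}_{t_j^m})_{j\le k}$.

If $\mathsf e$ uses only finitely many moves, the last term in (12) tends to zero. Definition 1a then gives
$$\limsup_mJ(\mathsf e;X^{(m)})\le\beta\Big(a;\sum_jb_jb_j^\top;O\Big).\tag{14}$$

**Step 4: Passage to the limit.** Call $\mathsf e$ *simple* if it uses finitely many moves and each selection map is locally constant at almost every limit history.

Suppose first that $\mathsf e$ is simple. By Skorokhod representation, take $X^{(m)}\to X$ almost surely, with the same independent $U_j$. Almost surely, the selected moves eventually agree.

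For each of the finitely many moves, $p_{\theta(U_j)}(I_j^{(m)})$ converges in probability to $p_{\theta(U_j)}(I_j)$. This follows from Lusin's theorem, because $(U_j,I_j^{(m)})$ converges almost surely and its law does not depend on $m$. Since $O$ is open, Fatou's lemma gives
$$J(\mathsf e;X)\le\liminf_mJ(\mathsf e;X^{(m)}).$$
Together with (14), this proves (5) for simple environments.

Now let $\mathsf e$ be arbitrary. Approximate its selection maps in probability by maps taking finitely many moves as values. Their level sets can in turn be approximated by sets with null boundary, since those sets form an algebra generating the Borel $\sigma$-field. This yields simple environments $\mathsf e^n$ with $(w_j^n,\theta_j^n)\to(w_j,\theta_j)$ in probability under the law in (13).

Under that law, $I_j$ is independent of $(\mathsf h_j,U_j)$. Hence
$$\mathbb E|p_{\theta_j^n}(I_j)-p_{\theta_j}(I_j)|=\mathbb E\|p_{\theta_j^n}-p_{\theta_j}\|_{L^1(\nu)}\to0.$$
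Fatou's lemma gives $J(\mathsf e;X)\le\liminf_nJ(\mathsf e^n;X)$, which proves (5). ∎

### A.3 Proof of Theorem 2

Suppose that (6) holds. Successive conditioning shows that the scalar sum $S$ in (5) satisfies $\mathbb Ee^{\kappa S}\le e^{\kappa b+\kappa^2\sigma^2/2}$ for $\kappa\ge0$. The Chernoff bound gives attainability, as in [1].

Conversely, let a controller meet the rule on $\mathsf T(N,2N\ell)$. Write $\chi(\lambda)$ for the right side of (6). Fix scenes $\theta_t$ with $\|s_t\|\le\ell$ and vectors $\lambda_t$ with $\|\lambda_t\|_R\le\Lambda$. Put $\sigma^2=\sum_t\|\lambda_t\|_R^2\le N\Lambda^2$.

A variable $S$ with $\Pr\{S>\rho\}\le e^{-\rho^2/(2\sigma^2)}$ for all $\rho>0$ satisfies
$$\mathbb Ee^S\le1+\int_0^\infty e^{\rho-\rho^2/(2\sigma^2)}d\rho\le(1+\sqrt{2\pi}\,\sigma)e^{\sigma^2/2}.$$
Apply this to $S=\sum_t[\lambda_t^\top(u_t-s_t)-h_{\mathcal B}(\lambda_t)]$ in the environment of Lemma 1 with $\gamma=1/(2N)$. Imitation succeeds with probability at least $\frac12$, independently of the free run. For independent images $I_t\sim P_{\theta_t}$, it follows that
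$$\mathbb E\exp\sum_{t\le N}\big[\lambda_t^\top(u_t-s_t)-\chi(\lambda_t)\big]\le c:=2+2\Lambda\sqrt{2\pi N}.\tag{15}$$

Take finitely many pairs $(\theta^i,\lambda^i)$ in the same range, with weights $\alpha_i$, and define
$$\Psi(I,y)=\sum_i\alpha_i\,p_{\theta^i}(I)\exp\big[(\lambda^i)^\top(y-s^i)-\chi(\lambda^i)\big].$$
Average (15) over independent choices of these pairs at each time. The controller is the same for all choices, so
$$c\ge\mathbb E_\omega\int\prod_{t\le N}\Psi\big(I_t,\pi_t(I_{1:t},\omega)\big)\,d\nu^{\otimes N}\ge\Big(\int\inf_y\Psi(I,y)\,\nu(dI)\Big)^N.$$
Minimize over increasing finite sets of $y$ that contain $0$ and have dense union. By dominated convergence, there are bounded maps $f$ with $\int\Psi(I,f(I))\,d\nu\le c^{1/N}+\varepsilon$ for any $\varepsilon>0$.

Apply Lemma 2 to a product of countable dense sets of scenes and vectors in the given range, with
$$\varphi_i(y)=c^{-1/N}\exp\big[(\lambda^i)^\top(y-s^i)-\chi(\lambda^i)\big].$$
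Extending by density proves the quantitative assertion.

If the rule is attainable, we can let $N\to\infty$ for each finite list of pairs, so that $c^{1/N}\to1$. Lemma 2, now without the factor $c^{-1/N}$ and without range restrictions, gives (6). ∎

### A.4 Proof of Theorem 3

Put $c_*=(\tau/\Phi^{-1}(1-\delta))^2$, and take the map from Theorem 1c. Fix finitely many pairs $(\theta_i,\lambda_i)$ with $\|\lambda_i\|_R=1$, weights $\alpha_i$, and $\varepsilon>0$. By adding pairs of weight zero, we may assume that the vectors attached to each scene span $\mathbb R^d$.

Given $\omega_0$, let $e_i$ be independent variables distributed as $\lambda_i^\top(y-s)$ in scene $\theta_i$. Choose a unit vector $(c_i)$ with $c_i^2>\alpha_i/(1+\varepsilon)$, and put $Z=\sum_ic_ie_i$. By Fubini's theorem, we can choose this vector so that the following holds for almost every $\omega_0$: if all $e_i$ are conditionally integrable and $Z$ is conditionally centered, then every $e_i$ is conditionally centered.

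Repeat the list of scenes $k$ times, with weights $c_i\lambda_i^\top$. This produces conditionally independent copies $Z_1,\dots,Z_k$ of $Z$. Applying (5) with both signs gives
$$\Pr\{|Z_1+\dots+Z_k|\le\tau\sqrt k\}\ge1-2\delta.\tag{16}$$

Given $\omega_0$, the conditional probability of this event has the following limits.

- If $Z$ is centered with finite variance $v$, the limit is $2\Phi(\tau/\sqrt v)-1$, read as $1$ when $v=0$.
- If $Z$ has finite variance and nonzero mean, the limit is $0$.
- If $Z$ has infinite second moment, the limit is $0$.

To check the last case, let $Z'$ be an independent copy of $Z$. The squared modulus of the characteristic function of the normalized sum is at most
$$\exp\big\{-k\,\mathbb E[1-\cos(u(Z-Z')/\sqrt k)]\big\}.$$
By Fatou's lemma, this tends to zero for $u\neq0$. Esseen's concentration inequality then shows that the mass of every bounded interval tends to zero.

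By (16) and bounded convergence, the limit is at least $1-2\delta>0$ on a set of seeds of positive probability. For some seed, therefore, all $e_i$ are centered and
$$\sum_ic_i^2\,\mathbb E[e_i^2\mid\omega_0]\le c_*.$$
Fix this seed and average the map over $\omega_t$. The resulting map $f$ is unbiased at the listed scenes. By Jensen's inequality,
$$\sum_i\alpha_i\,\mathbb E_{\theta_i}\big(\lambda_i^\top(f-s)\big)^2\le(1+\varepsilon)c_*.$$

Lemma 2 now gives a map $r$ satisfying (7) on a dense set of scenes. The bound on $\mathbb E_\theta(r-s)(r-s)^\top$ extends to all scenes by Fatou's lemma. Unbiasedness extends because
$$\|\mathbb E_\theta r-\mathbb E_{\theta'}r\|^2\le\|p_\theta-p_{\theta'}\|_{L^1(\nu)}\big(\mathbb E_\theta\|r\|^2+\mathbb E_{\theta'}\|r\|^2\big).\qquad∎$$

### A.5 Proof of necessity in Theorem 4

Fix $\lambda\ne0$ and put $c=\|\lambda\|_R^2$. For finitely supported laws $\mu_1,\mu_2$ on scenes, define
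$$g_1=\int e^{-\lambda^\top s}p_\theta\,d\mu_1,\qquad g_2=\int e^{\lambda^\top s}p_\theta\,d\mu_2,\qquad Z=\int\sqrt{g_1g_2}\,d\nu.$$

It suffices to show that $Z\le e^{c/2}$. Indeed, for $\alpha\in[0,1]$, pointwise minimization and truncation give
$$\inf_{f\text{ bounded}}\int\big(\alpha e^fg_1+(1-\alpha)e^{-f}g_2\big)\,d\nu=2\sqrt{\alpha(1-\alpha)}\,Z\le Z.$$
Lemma 2, applied to the functions $y\mapsto e^{\pm(y-\lambda^\top s)-c/2}$ on a dense set of scenes, then yields (9).

Suppose instead that $\ln Z>c/2$. Define a law $Q$ of $(\theta^1,\theta^2,I)$ as follows. The image has density $\sqrt{g_1g_2}/Z$. Given the image, draw the two scenes independently from
$$\frac{e^{-\lambda^\top s}p_\theta(I)}{g_1(I)}\,\mu_1(d\theta)\qquad\text{and}\qquad\frac{e^{\lambda^\top s}p_\theta(I)}{g_2(I)}\,\mu_2(d\theta).$$
Relative to $\mu_i(d\theta)P_\theta(dI)$, the pair $(\theta^i,I)$ has log-likelihood ratio $l_i$, where
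$$l_1=\tfrac12\ln\frac{g_2}{g_1}-\lambda^\top s^1-\ln Z,\qquad l_2=\tfrac12\ln\frac{g_1}{g_2}+\lambda^\top s^2-\ln Z.$$
Both are integrable, since $\sqrt{g_1g_2}\,|\ln(g_1/g_2)|\le g_1+g_2$.

Put $K=\frac12\mathbb E_Q(l_1+l_2)\ge0$ and $D=\frac12\mathbb E_Q\lambda^\top(s^2-s^1)$. Then
$$D=K+\ln Z>K+c/2\ge\sqrt{2cK}.$$
Choose $\varepsilon>0$ such that $D-\varepsilon>\sqrt{2c(K+2\varepsilon)}$.

Let $N$ be even, and let $\ell>0$ bound $\|s\|$ on both supports. In $\mathsf T(N,2N\ell)$ with zero input,
$$\zeta=\sum_{t\le N}(-1)^t\lambda^\top s_t$$
is a linear function of $x_N$. Its Kalman variance is at most $Nc$, the error variance of the estimate $\sum_t(-1)^t\lambda^\top y_t$. Take the estimator in (8) for $\delta=e^{-N(K+2\varepsilon)}$. Its promised radius is less than $N(D-\varepsilon)$.

Draw $N$ independent triples from $Q$. Scenario A uses $\theta_t^1$ at even times and $\theta_t^2$ at odd times, and scenario B does the reverse. Both scenarios have the same images, and hence the same estimate. By the law of large numbers,
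$$\frac{\zeta_B-\zeta_A}{N}\to2D\qquad\text{in probability}.$$

For each scenario, consider the free environment that draws independent scenes from the corresponding alternating sequence of $\mu_1$ and $\mu_2$. The log-likelihood ratio of the scenario relative to that environment, divided by $N$, tends to $K$ in probability.

For large $N$, one of the scenarios therefore has $Q$-probability at least $\frac13$ of both of the following:

- The error is at least $N(D-\varepsilon)$, upward in A or downward in B.
- The log-likelihood ratio is at most $N(K+\varepsilon)$.

Change measure and apply Lemma 1 with $\gamma=1/(2N)$. Some environment of the plant then produces this error with probability at least $\frac16e^{-N(K+\varepsilon)}$. For large $N$ this exceeds $\delta$, contradicting (8). ∎
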